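\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\SPS}{\texttt{SPS}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{The Last Iterate of the Polyak Stepsize:\\ No Uniform Rate, Tight Bounds for Damping, and an Anytime Fix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The classical rates of the Polyak stepsize on convex functions hold for the best iterate or for an average. We determine what happens to the last iterate when the optimal value is known.
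First, it has no uniform rate. For every $T$, the error after $T$ steps can be of constant order on a two-dimensional quadratic, and on a fixed smooth convex function the convergence can be arbitrarily slow. In particular, the $\mathcal{O}(T^{-1/4})$ bound reported in the literature does not hold for all Lipschitz convex functions.
Second, for every predetermined sequence of damping factors in $(0,1]$, we give the worst-case last-iterate error on Lipschitz and on H\"older self-bounded convex functions, up to absolute constants. In the Lipschitz case, the best rate without knowledge of the horizon is $T^{-1/3}$. In the stochastic setting no such sequence gives any rate, even under interpolation.
Third, in the deterministic setting, we show that \emph{an adaptive damping with two scalars of memory gives every iterate the best-iterate rate of the Polyak stepsize}. It uses no horizon, momentum, or problem constant other than the optimal value. On Lipschitz convex functions its error is $\mathcal{O}(1/\sqrt{t})$ for all $t$, which is impossible with predetermined stepsizes.
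\end{abstract}

\section{Introduction}

The performance of gradient descent depends on its stepsize, and a good stepsize usually depends on constants that are not known. Polyak~\cite{Polyak69} observed that the optimal value $f^\star$ of a convex function $f$ can replace all of them. His update is
\begin{equation}
\label{eq:polyak}
\bx_{t+1} = \bx_t - \gamma_t \frac{f(\bx_t)-f^\star}{\|\bg_t\|^2}\bg_t, \qquad \bg_t \in \partial f(\bx_t)~.
\end{equation}
We call it the Polyak stepsize when $\gamma_t=1$, and a \emph{damped} Polyak stepsize when $\gamma_t\in(0,1]$. With $\gamma_t=1$, the best of the first $T$ iterates has error $\mathcal{O}(1/\sqrt{T})$ on Lipschitz functions and $\mathcal{O}(1/T)$ on smooth ones, and it converges linearly under suitable growth conditions.

Orabona and D'Orazio~\cite{OD25} explain this adaptivity by viewing \eqref{eq:polyak} as gradient descent on the surrogate $\frac12(f-f^\star)^2$, with a stepsize matched to its local curvature. They point out that the surrogate has no descent lemma, and without growth conditions they obtain only qualitative convergence of the last iterate. They also show that the method becomes unstable when $f^\star$ is underestimated. This leaves a basic question: \emph{When $f^\star$ is exact, do the guarantees of the Polyak stepsize hold for the iterate it is currently at, and if not, which stepsize has this property?}

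\noindent\textbf{Contributions.} We answer both parts. Let $D$ bound the initial distance to a minimizer.
\begin{itemize}
\item \emph{The Polyak stepsize has no uniform last-iterate rate} (Section~\ref{sec:negative}). For every $T$, its error can be $GD/4$ on a $G$-Lipschitz convex function and $\beta D^2/64$ on a $\beta$-smooth convex quadratic, both in the plane. On a fixed smooth convex function, it can converge more slowly than any prescribed sequence. In the smooth examples, a flat direction acts on a steep one like an underestimate of $f^\star$. Hence, the instability found in \cite{OD25} is present even when $f^\star$ is exact.
\item \emph{One formula gives the rate of every predetermined damping} (Section~\ref{sec:schedules}). With $\gamma_0=1$, the worst-case error after $T$ steps on $G$-Lipschitz convex functions is, up to absolute constants,
\[
GD\max_{0\le \tau\le T}\frac{\gamma_\tau}{\sqrt{1+\gamma_{\tau+1}+\dots+\gamma_T}}~.
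\]
The same quantity governs H\"older self-bounded functions. In contrast, with two interpolating Lipschitz losses sampled at random, every predetermined damping can have constant error.
\item \emph{Adaptive damping repairs the deterministic method} (Section~\ref{sec:barrier}). Given only $f^\star$, Algorithm~\ref{alg:barrier} guarantees $f(\bx_t)-f^\star\le 13GD/\sqrt t$ for all $t$ on $G$-Lipschitz convex functions. Without any change, it also adapts to H\"older self-boundedness and to growth conditions, again at every iterate.
\end{itemize}

\section{Related Work}

\noindent\textbf{Best iterate.} Rates for the Polyak stepsize under different assumptions are given in \cite{Polyak69,HK19,OD25}. He et al.~\cite{He25} prove that the rates for smooth and H\"older smooth functions are tight, and add rates under H\"older growth. They also show that their slow trajectory on a two-dimensional quadratic is unstable, and that leaving it speeds up the method. We use the same family of quadratics with different trajectories.

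\noindent\textbf{Last iterate of the Polyak stepsize.} The closest work is by Zamani and Glineur~\cite{ZG24}. They report a last-iterate rate of $\mathcal{O}(T^{-1/4})$ for convex functions with bounded subgradients, with a matching example, and this is quoted as the known rate in \cite{He25}. Proposition~\ref{prop:lipschitz} shows that an upper bound on the subgradients is not enough for this conclusion. The gradient norms in our examples vary by large factors, so we do not contradict the bound for trajectories along which these norms are constant. The same paper proposes a linearly decreasing damping and a momentum variant for Lipschitz functions. The idea of linear damping is theirs. Theorem~\ref{thm:schedules} gives an independent proof of its rate, up to constants.

\noindent\textbf{Last iterate with predetermined stepsizes.} On Lipschitz convex functions, the standard stepsizes lose a logarithmic factor at the last iterate~\cite{SZ13,Harvey19}. The loss can be removed when the horizon is known~\cite{JNN19,ZG23,Defazio23}, and this extends to normalized gradient descent on H\"older smooth functions~\cite{TG26}. Kornowski and Shamir~\cite{KS26} prove that the optimal rate of a horizon-free schedule is $\Theta(\sqrt{\log (T)/T})$. Algorithm~\ref{alg:barrier} avoids their lower bound because it reacts to function values.

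\noindent\textbf{Stochastic.} The variants \SPS{} and \SPS$_{\max}$~\cite{Loizou21} and \SPS$_+$~\cite{Garrigos23} apply \eqref{eq:polyak} to a sampled loss. Gower et al.~\cite{Gower25} obtain last-iterate rates by adding momentum to \SPS$_+$. Theorem~\ref{thm:stochastic} shows that a damping schedule cannot take the place of momentum there.

\noindent\textbf{Techniques.} The use of earlier iterates as comparators comes from \cite{SZ13}. Steps proportional to the slack of a constraint are common in barrier methods, see for example \cite{Usmanova24}. The induction over levels in Appendix~\ref{app:upper} is modelled on De Giorgi's iteration~\cite{DeGiorgi57}.

\section{Definitions and Notation}

Norms are Euclidean. The function $f:\R^d\to\R$ is convex, its set of minimizers $\mathcal{X}^\star$ is not empty, and $\|\bx_1-\bx^\star\|\le D$ for some $\bx^\star\in\mathcal{X}^\star$. We write
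\[
\Delta(\bx)=f(\bx)-f^\star, \qquad \Delta_t=\Delta(\bx_t), \qquad p_t=\frac{\Delta_t}{\|\bg_t\|}~.
\]
We call $p_t$ the \emph{Polyak length}, since it is the length of the undamped step. All methods stay at $\bx_t$ once $\Delta_t=0$. Upper bounds hold for every choice of subgradients, while lower bounds may fix one choice.

\begin{definition}
Let $\nu\in[0,1]$. The function $f$ is $(L,\nu)$-self-bounded if $\|\bg\|^{1+\nu}\le L\,\Delta(\bx)^\nu$ for all $\bx$ and all $\bg\in\partial f(\bx)$, where $0^0=1$.
\end{definition}

Up to the normalization of $L$, this is the H\"older self-boundedness of \cite{OD25}. The case $\nu=0$ means that $f$ is $L$-Lipschitz, and a $\beta$-smooth function is $(2\beta,1)$-self-bounded. Our upper bounds use the definition only through
\begin{equation}
\label{eq:sb}
\Delta_t\le L\,p_t^{1+\nu}~.
\end{equation}

We also need two standard consequences of $\langle \bg_t,\bx_t-\bu\rangle\ge\Delta_t-\Delta(\bu)$. If $\bx_{t+1}=\bx_t-s_t\bg_t/\|\bg_t\|$ with $s_t\ge0$, then for every $\bu$
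\begin{align}
\|\bx_{t+1}-\bu\|^2&\le\|\bx_t-\bu\|^2-2s_t\frac{\Delta_t-\Delta(\bu)}{\|\bg_t\|}+s_t^2, \label{eq:onestep}\\
\|\bx_t-\bu\|&\ge\frac{\Delta_t-\Delta(\bu)}{\|\bg_t\|}~. \label{eq:far}
\end{align}
Taking $s_t=\gamma_tp_t$ and $\bu\in\mathcal{X}^\star$, we see that a damped Polyak step does not increase the distance to any minimizer, and that
\begin{equation}
\label{eq:budget}
p_t\le \dist(\bx_t,\mathcal{X}^\star)\le D, \qquad \sum_{t\ge1}\gamma_tp_t^2\le D^2~.
\end{equation}
For $\gamma_t=1$, this is the surrogate bound of \cite{OD25}. It implies that \emph{some} $\tau\le t$ has $p_\tau\le D/\sqrt t$, and \eqref{eq:sb} turns this into the best-iterate rate $L(D^2/t)^{(1+\nu)/2}$.

\section{A Polyak Stepsize with a Guarantee at Every Iterate}
\label{sec:barrier}

An iterate with a small Polyak length is good on every self-bounded class. Algorithm~\ref{alg:barrier} remembers the length $r$ of such an iterate and places a barrier $B$ at twice its suboptimality. It then shortens its steps as the function value approaches the barrier.

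\begin{algorithm}[h]
\caption{Polyak Stepsize with a Barrier}
\label{alg:barrier}
\begin{algorithmic}[1]
\REQUIRE $\bx_1\in\R^d$, $f^\star$
\STATE $r\leftarrow+\infty$
\FOR{$t=1,2,\dots$, as long as $\Delta_t>0$}
\STATE Receive $\bg_t\in\partial f(\bx_t)$ and set $p_t=\Delta_t/\|\bg_t\|$
\IF{$p_t\le r/2$}
\STATE $r\leftarrow p_t$ and $B\leftarrow2\Delta_t$ \quad (a new \emph{phase} starts at $t$)
\ENDIF
\STATE $\bx_{t+1}=\bx_t-\frac{r}{8}\left(1-\frac{\Delta_t}{B}\right)\frac{\bg_t}{\|\bg_t\|}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Two things could go wrong. The algorithm knows no Lipschitz constant, so it could jump over the barrier. It could also remain just below the barrier and make almost no progress. The next lemma shows that a jump always starts a new phase, and that the slack is large on average.

\begin{lemma}
\label{lemma:barrier}
Let $\tau,\dots,\tau+n$ belong to a phase that starts at $\tau$ and has parameters $r$ and $B$. Then, the slacks $\sigma_t=1-\Delta_t/B$ of these iterates lie in $(0,1)$, and $\sum_{t=\tau}^{\tau+n-1}\sigma_t\ge n/4$.
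\end{lemma}
\begin{proof}
We have $\sigma_\tau=1/2$, and step $t$ has length $s_t=r\sigma_t/8$. Suppose that $\sigma_t\in(0,1)$ and that $t+1$ is in the phase. Then $\|\bg_{t+1}\|\le2\Delta_{t+1}/r$, so convexity gives
\[
\Delta_{t+1}\le\Delta_t+s_t\|\bg_{t+1}\|\le\Delta_t+\frac{\sigma_t}{4}\Delta_{t+1}~.
\]
Hence $\Delta_{t+1}\le B(1-\sigma_t)/(1-\sigma_t/4)<B$. Using this on the right-hand side above, we get $\sigma_{t+1}\ge\frac34\sigma_t$. The first claim follows by induction.

For $\lambda\in(0,1/2]$, let $d_t(\lambda)$ be the distance from $\bx_t$ to the sublevel set $\{\Delta\le(1-\lambda)B\}$. It vanishes for $\lambda\le\sigma_t$. So, the potential
\[
\Psi_t=\int_0^{1/2}\frac{d_t(\lambda)^2}{\lambda^3}\,d\lambda
\]
is finite, and $\Psi_\tau=0$. Fix $\tau\le t<\tau+n$. If $\lambda\le\frac34\sigma_t$, then $d_t(\lambda)=d_{t+1}(\lambda)=0$. For larger $\lambda$, apply \eqref{eq:onestep} with $\bu$ the projection of $\bx_t$ onto the sublevel set. Since $\|\bg_t\|\le2B/r$, we obtain
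\[
d_{t+1}(\lambda)^2\le d_t(\lambda)^2+s_t^2-r s_t(\lambda-\sigma_t)_+~.
\]
Integrating,
\[
\Psi_{t+1}-\Psi_t
\le s_t^2\int_{3\sigma_t/4}^\infty\frac{d\lambda}{\lambda^3}-rs_t\int_0^{1/2}\frac{(\lambda-\sigma_t)_+}{\lambda^3}\,d\lambda
=\frac{r^2}{72}-\frac{r^2}{16}(1-2\sigma_t)_+^2~.
\]
Now sum over $t$ and use $\Psi_{\tau+n}\ge0$. The average of $(1-2\sigma_t)_+^2$ over the $n$ steps is at most $2/9<1/4$. By Jensen's inequality, the average of $1-2\sigma_t$ is at most $1/2$, which is the second claim.
\end{proof}

\begin{theorem}[Every iterate is good]
\label{thm:barrier}
Run Algorithm~\ref{alg:barrier} on a convex function $f$. Each step is a damped Polyak step with $\gamma_t\le1/4$. For every $t$ with $\Delta_t>0$, there exists $\tau\le t$ such that
\[
\Delta_t<2\Delta_\tau \qquad\text{and}\qquad p_\tau\le D\sqrt{38/t}~.
\]
If $f$ is $(L,\nu)$-self-bounded, then the following hold for all $t\ge1$.
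\begin{itemize}
\item $\Delta_t\le2L\left(38D^2/t\right)^{(1+\nu)/2}$.
\item If also $\Delta(\bx)\ge\mu\,\dist(\bx,\mathcal{X}^\star)^{1+\nu}$ at the iterates, then, with $\kappa=(L/\mu)^{2/(1+\nu)}$,
\[
\Delta_t\le2L\left(2D\cdot2^{-t/(38\kappa)}\right)^{1+\nu}~.
\]
\item If instead $\Delta(\bx)\ge\mu\,\dist(\bx,\mathcal{X}^\star)^{q}$ at the iterates for some $q>1+\nu$, then, with $\alpha=2-2(1+\nu)/q$,
\[
\Delta_t\le2L\left(\frac{38(L/\mu)^{2/q}}{(1-2^{-\alpha})\,t}\right)^{(1+\nu)/\alpha}~.
\]
\end{itemize}
\end{theorem}
\begin{proof}
In a phase with parameter $r$ we have $p_i>r/2$ and $0<s_i\le r/8$, so $\gamma_i=s_i/p_i\le1/4$. By \eqref{eq:onestep}, step $i$ decreases the squared distance to any minimizer by at least $s_i(2p_i-s_i)\ge\frac{7}{64}r^2\sigma_i$. So, in the setting of Lemma~\ref{lemma:barrier}, for every $\bu\in\mathcal{X}^\star$,
\begin{equation}
\label{eq:phase}
nr^2\le37\left(\|\bx_\tau-\bu\|^2-\|\bx_{\tau+n}-\bu\|^2\right)~.
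\end{equation}
Let $t$ be in the $k$-th phase, let $\tau$ be the start of this phase, and let $r_1,\dots,r_k$ be the parameters so far. They at least halve from one phase to the next, and $r_1\le D$. Hence $r_k\le2^{1-k}D$ and $k\le4^{k-1}\le D^2/r_k^2$. Exactly $t-k$ of the first $t-1$ steps join two iterates of the same phase. Summing \eqref{eq:phase} over the phases gives $(t-k)r_k^2\le37D^2$. Therefore $p_\tau^2=r_k^2\le38D^2/t$. Lemma~\ref{lemma:barrier} gives $\Delta_t<B=2\Delta_\tau$. With \eqref{eq:sb} we get $\Delta_t\le2Lr_k^{1+\nu}$, which proves the first bullet.

Now assume growth with an exponent $q\ge1+\nu$. Let $R_j$ be the distance to $\mathcal{X}^\star$ at the start of phase $j$. By \eqref{eq:budget} and \eqref{eq:sb}, $r_j\le R_j\le(Lr_j^{1+\nu}/\mu)^{1/q}$. By \eqref{eq:phase}, phase $j$ contains at most $1+37R_j^2/r_j^2\le38(L/\mu)^{2/q}r_j^{-\alpha}$ iterates. If $\alpha=0$, this gives $k\ge t/(38\kappa)$. If $\alpha>0$, summing a geometric series gives $t\le38(L/\mu)^{2/q}r_k^{-\alpha}/(1-2^{-\alpha})$. In both cases, substitute the resulting bound on $r_k$ into $\Delta_t\le2Lr_k^{1+\nu}$.
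\end{proof}

The first bullet gives $13GD/\sqrt t$ on $G$-Lipschitz functions, which is the optimal dimension-free order for first-order methods~\cite{NY83}. It gives $152\beta D^2/t$ on $\beta$-smooth functions. The second bullet covers sharp Lipschitz functions and smooth functions with quadratic growth. The exponent in the third is the one proved for the best iterate in \cite{He25}.

\section{Damping the Polyak Stepsize: the Rate of Every Schedule}
\label{sec:schedules}

Algorithm~\ref{alg:barrier} chooses its damping from the past of the trajectory. We now show what is possible when $\gamma_1,\dots,\gamma_T\in(0,1]$ are fixed in advance. Set $\gamma_0=1$ and define
\[
\Gamma_\tau=1+\sum_{t=\tau+1}^T\gamma_t, \qquad \rho_T=\max_{0\le\tau\le T}\frac{\gamma_\tau}{\sqrt{\Gamma_\tau}}~.
\]
The term $\tau=0$ is the usual best-iterate rate. Each other term corresponds to a restart: step $\tau$ may throw the iterate a distance of order $\gamma_\tau D$ into a steep valley, and only the later steps are available to get out of it. The next theorem says that one such event is already the worst case. The proof is in Appendices~\ref{app:upper} and~\ref{app:lower}.

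\begin{theorem}[Last iterate of any schedule]
\label{thm:schedules}
Let $T\ge1$, $\gamma_1,\dots,\gamma_T\in(0,1]$, $\nu\in[0,1]$, $L,D>0$, and $d\ge3$. Let $W_T$ be the supremum of $\Delta_{T+1}$ over all runs of \eqref{eq:polyak} on convex $(L,\nu)$-self-bounded functions on $\R^d$ with $\|\bx_1-\bx^\star\|\le D$. Then,
\[
L\left(\frac{D\rho_T}{64}\right)^{1+\nu}\le W_T\le4L\,(128D\rho_T)^{1+\nu}~.
\]
The upper bound holds in every dimension.
\end{theorem}

\begin{cor}
\label{cor:schedules}
The quantity $\rho_T$ in Theorem~\ref{thm:schedules} behaves as follows.
\begin{itemize}
\item Constant damping: if $\gamma_t=\gamma$, then $\rho_T=\max\{\gamma,(1+\gamma T)^{-1/2}\}$.
\item Known horizon: if $\gamma_t=1-\frac{t}{T+1}$, then $\rho_T\le\sqrt{2/(T+1)}$.
\item Unknown horizon: if $\gamma_t=t^{-1/3}$, then $\rho_T\le\sqrt2\,T^{-1/3}$. Every infinite schedule in $(0,1]$ satisfies $\limsup_{T\to\infty}T^{1/3}\rho_T\ge(2/3)^{1/3}$.
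\end{itemize}
\end{cor}
\begin{proof}
The first claim is immediate. For the second, let $k=T+1-\tau$. Then $\gamma_\tau=\frac{k}{T+1}$ and $\Gamma_\tau=1+\frac{k(k-1)}{2(T+1)}\ge\frac{k^2}{2(T+1)}$.

For $\gamma_t=t^{-1/3}$, use $\gamma_\tau\le(2/T)^{1/3}$ when $\tau\ge T/2$, and $\Gamma_\tau\ge T^{2/3}/2$ otherwise. Finally, suppose that a schedule has $\rho_T\le aT^{-1/3}$ for all large $T$. Since $\gamma_T\le\rho_T$, we get $\Gamma_0\le\frac32aT^{2/3}+\mathcal{O}(1)$. Since $\rho_T^2\Gamma_0\ge1$, it follows that $\frac32a^3\ge1$.
\end{proof}

So, on the $(L,\nu)$-self-bounded class, the best horizon-free schedule has rate $T^{-(1+\nu)/3}$. Algorithm~\ref{alg:barrier} has rate $T^{-(1+\nu)/2}$, a polynomial improvement over all of them.

\section{Spikes of the Polyak Stepsize}
\label{sec:negative}

For $\gamma_t=1$, Corollary~\ref{cor:schedules} gives $\rho_T=1$ for all $T$. Here we exhibit this failure directly. We then show that it persists on quadratics and on a function that does not depend on $T$, and that sampling extends it to all schedules.

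\noindent\textbf{Deterministic Setting.}
Let $\chi(z)$ be $0$ for $z\le0$, $z^2/2$ for $0\le z\le1$, and $z-1/2$ for $z\ge1$. This function is convex and $1$-Lipschitz.

\begin{proposition}[No rate on Lipschitz functions]
\label{prop:lipschitz}
Let $T\ge1$, $\epsilon=2\cdot4^{-T}$, and
\[
f(a,b)=\max\{\chi(a-1),\ \epsilon(a-b),\ b\}~.
\]
This function is convex and $1$-Lipschitz, with $f^\star=f(0,0)=0$. The Polyak stepsize started at $(2,0)$ has $f(\bx_{T+1})\ge1/2$.
\end{proposition}
\begin{proof}
Let $z_t=2^{1-t}$, so that $\epsilon=z_T^2/2$. For $t<T$, only the first piece is active at $(1+z_t,0)$, because $z_t^2/2\ge4\epsilon>\epsilon(1+z_t)$. The Polyak step on this piece halves $z_t$. So, $\bx_T=(1+z_T,0)$. There only the second piece is active, and the step is the projection onto the line $a=b$. Both coordinates of $\bx_{T+1}$ are then $(1+z_T)/2$.
\end{proof}

\begin{proposition}[No rate on quadratics]
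\label{prop:quadratic}
Let $f(v,y)=\frac12(v^2+\mu y^2)$ with $0<\mu\le1/21$. For every $T\ge1$, there exists $\bx_1\neq\boldsymbol{0}$ such that the Polyak stepsize satisfies
\[
f(\bx_1)\le\mu\|\bx_1\|^2 \qquad\text{and}\qquad f(\bx_{T+1})\ge\frac{(1-5\mu)^{2T}}{32}\|\bx_1\|^2~.
\]
In particular, $\mu=1/(21T)$ gives $f(\bx_{T+1})\ge\|\bx_1\|^2/64$.
\end{proposition}
\begin{proof}
Let $u=v/(\sqrt\mu\,y)$. The stepsize is $\eta=\frac{u^2+1}{2(u^2+\mu)}$, and the step multiplies $v$ by $1-\eta$ and $y$ by $1-\mu\eta$. So, $u$ is mapped to
\[
S(u)=u\,\frac{u^2+2\mu-1}{(2-\mu)u^2+\mu}~.
\]
This map is odd and continuous, with $S(1)=\mu>0$ and $S(1/3)=\frac{18\mu-8}{6+24\mu}\le-1$. Hence, every point of $[-1,1]$ has a preimage with $1/3\le|u|\le1$.

Set $u_T=\sqrt\mu$, choose such preimages $u_{T-1},\dots,u_1$, and let $\bx_1=(\sqrt\mu\,u_1,1)$. Then $f(\bx_1)\le\mu$ and $1\le\|\bx_1\|^2\le1+\mu$. The first $T-1$ stepsizes are at most $5$, so $y_T\ge(1-5\mu)^{T-1}$. At time $T$ we have $v_T=\mu y_T$ and $\eta=\frac{1+\mu}{4\mu}$, so $|v_{T+1}|=\frac{1-3\mu}{4}y_T$. To conclude, use $f(\bx_{T+1})\ge v_{T+1}^2/2$ and $(1-3\mu)/\sqrt{1+\mu}\ge1-5\mu$.
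\end{proof}

At $\mu=0$, the map $S$ becomes $u\mapsto(u^2-1)/(2u)$. This is the map that Orabona and D'Orazio~\cite{OD25} use to build a cycle for an underestimated optimal value. Here, the nearly constant term $\mu y^2/2$ plays the role of the underestimate.

The functions above depend on $T$. On a fixed smooth convex function, \eqref{eq:sb} and \eqref{eq:budget} imply that $\sum_t\Delta_t<\infty$, so the error does go to zero. However, it can do so arbitrarily slowly. The proof is in Appendix~\ref{app:slow}.

\begin{theorem}[Arbitrarily slow convergence]
\label{thm:slow}
For every positive sequence $\varepsilon_t\to0$, there exist a convex $1$-smooth function on $\R^2$ with a unique minimizer and a starting point such that the Polyak stepsize has $\Delta_t\ge\varepsilon_t$ for infinitely many $t$.
\end{theorem}

\noindent\textbf{Stochastic Setting.}
Let $F=\frac12(f_1+f_2)$, where $f_1,f_2\ge0$ are convex and vanish at the origin. Interpolation holds, so \SPS{} and \SPS$_+$ use the same target value $0$. Their damped version draws $\xi_t\in\{1,2\}$ uniformly and independently, and applies \eqref{eq:polyak} to $f_{\xi_t}$. Now a very flat loss can keep pushing the iterate up a steep one, because the step does not depend on the scale of the sampled loss. As a result, even linear damping fails. The proof is in Appendix~\ref{app:lower}.

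\begin{theorem}[No schedule has a stochastic rate]
\label{thm:stochastic}
For every $T\ge1$ and all predetermined $\gamma_1,\dots,\gamma_T\in(0,1]$, there exist nonnegative convex $1$-Lipschitz functions $f_1,f_2$ on $\R^2$ that vanish at the origin, and a point $\bx_1$ with $\|\bx_1\|\le2$, such that damped \SPS{} satisfies
\[
\E[F(\bx_{T+1})]-\min F\ge\frac{1}{64}~.
\]
\end{theorem}

\begin{remark}
Multiplying the losses by a large constant leaves the iterates unchanged and makes any fixed stepsize cap inactive for $T$ steps. So, \SPS$_{\max}$ with a fixed cap has no last-iterate bound of the form $GD\varepsilon_T$, with $\varepsilon_T\to0$, that holds for all $G$. This does not exclude bounds that deteriorate as the product of $G$ and the cap grows.
\end{remark}

\section{Discussion and Limitations}

The normalization by $\|\bg_t\|^2$ makes the Polyak stepsize adaptive, but it also permits a step of length comparable to $D$ at any time. We have shown that this rules out a uniform last-iterate rate. In the deterministic setting, we have quantified how much any predetermined damping helps, and shown that a barrier recovers the best-iterate rates at all times.

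All our results assume that $f^\star$ is known, and we have not optimized the constants. In the deterministic setting one can always store the best iterate, so the results there concern the trajectory itself and not the oracle complexity. The negative results are worst-case statements, and the starting points in Proposition~\ref{prop:quadratic} and Theorem~\ref{thm:slow} are carefully chosen. The lower bound of Theorem~\ref{thm:schedules} uses self-bounded functions that are not differentiable, so some schedules may do better on the smaller class of smooth functions. Finally, Algorithm~\ref{alg:barrier} needs exact function values. We do not know if an adaptive damping can give the same anytime guarantee in the stochastic setting.

\appendix

\section{Proof of the Upper Bound in Theorem~\ref{thm:schedules}}
\label{app:upper}

By rescaling we may take $D=1$. We may also assume $\Delta_{T+1}>0$, so that $\Delta_t>0$ for all $1\le t\le T+1$. Define $p_{T+1}$ using any subgradient at $\bx_{T+1}$. Set $\bx_0=\bx^\star$, $\Delta_0=0$, and $p_0=1$, so that $\|\bx_{t+1}-\bx_t\|\le\gamma_tp_t$ for all $0\le t\le T$.

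\noindent\textbf{Levels.} For $j\ge0$, define
\[
\delta_j=2^{-j-2},\qquad c_j=\left(\tfrac12-\delta_j\right)\Delta_{T+1},\qquad \tau_j=\max\{0\le t\le T:\Delta_t\le c_j\},\qquad N_j=\sum_{t=\tau_j}^T\gamma_t^2p_t^2~.
\]
The times $\tau_j$ are nondecreasing. The numbers $N_j$ are positive and take finitely many values. By \eqref{eq:budget}, $N_0\le2$. Let
\[
P=(c_0/L)^{1/(1+\nu)},\qquad \theta=\rho_T^2/P^2~.
\]
We will show that $\theta\le2^{-14}$ implies $N_{j+1}\le N_j/8$ for every $j$, which is impossible. It follows that $P\le128\rho_T$. Since $\Delta_{T+1}=4c_0=4LP^{1+\nu}$, this is the stated bound.

\noindent\textbf{From one level to the next.} Apply \eqref{eq:onestep} with $\bu=\bx_{\tau_j}$ to the steps after $\tau_j$. For $\tau_j<t\le T+1$, we get
\[
\|\bx_t-\bx_{\tau_j}\|^2+2\sum_{i=\tau_j+1}^{t-1}\gamma_ip_i^2\left(1-\frac{c_j}{\Delta_i}\right)\le N_j~.
\]
All the terms on the left are nonnegative, and \eqref{eq:far} gives $\|\bx_t-\bx_{\tau_j}\|\ge p_t(1-c_j/\Delta_t)$. For $t>\tau_{j+1}$, we have $1-c_j/\Delta_t\ge1-c_j/c_{j+1}\ge\delta_j$. Moreover, $(1-c_j/\Delta_{T+1})^2\ge1/4\ge\delta_j$. Therefore,
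\begin{align}
p_t^2&\le N_j/\delta_j^2 \qquad\text{for all } \tau_{j+1}<t\le T+1, \label{eq:pointwise}\\
p_{T+1}^2+\sum_{t=\tau_{j+1}+1}^T\gamma_tp_t^2&\le N_j/\delta_j~. \label{eq:summed}
\end{align}
By \eqref{eq:sb}, every Polyak length in \eqref{eq:summed} is at least $P$. So, $P^2\Gamma_{\tau_{j+1}}\le N_j/\delta_j$. By the definition of $\rho_T$, every $\tau_{j+1}\le t\le T$ then satisfies
\[
\gamma_t^2\le\rho_T^2\Gamma_t\le\rho_T^2\Gamma_{\tau_{j+1}}\le\theta N_j/\delta_j~.
\]
In the sum defining $N_{j+1}$, we treat the first term separately and use \eqref{eq:summed} for the others. This gives
\begin{equation}
\label{eq:recursion}
\frac{N_{j+1}}{N_j}\le\frac{\theta\,p_{\tau_{j+1}}^2}{\delta_j}+\sqrt{\frac{\theta N_j}{\delta_j^3}}~.
\end{equation}

\noindent\textbf{Induction.} Suppose that $\theta\le2^{-14}$ and that $N_{i+1}\le N_i/8$ for all $i<j$. Then $N_i\le2\cdot8^{-i}=128\delta_i^3$ for all $i\le j$. We claim that $p_{\tau_{j+1}}^2\le512\delta_j$. For $j\le1$, this follows from $p_t\le1$. For $j\ge2$, the inequality $N_j<N_{j-1}$ implies $\tau_{j+1}\ge\tau_j>\tau_{j-1}$. So, \eqref{eq:pointwise} with index $j-2$ gives $p_{\tau_{j+1}}^2\le128\delta_{j-2}=512\delta_j$. Now \eqref{eq:recursion} yields
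\[
\frac{N_{j+1}}{N_j}\le512\theta+\sqrt{128\theta}\le\frac1{32}+\frac{1}{\sqrt{128}}<\frac18,
\]
which completes the induction and the proof. \qed

\section{Proofs of the Lower Bounds for Schedules}
\label{app:lower}

The following lemma extends the construction of Proposition~\ref{prop:lipschitz} to any schedule. In this appendix, the subgradient of a maximum is always the gradient of an active piece.

\begin{lemma}[A delayed long step]
\label{lemma:delay}
Let $\tau\ge1$, $\gamma_1,\dots,\gamma_\tau\in(0,1]$, and $0<\zeta\le\gamma_\tau/2$. There exists $\epsilon\in(0,\zeta]$ such that the iterates $(a_t,b_t)$ of \eqref{eq:polyak} on
\[
K(a,b)=\max\{\chi(a-1),\ \epsilon(a-b)\},
\]
started at $(1+\zeta,0)$, satisfy $b_t=0$ and $K(a_t,b_t)>0$ for $t\le\tau$, and
\[
a_{\tau+1}\le1,\qquad b_{\tau+1}\ge\gamma_\tau/2,\qquad a_{\tau+1}-b_{\tau+1}\ge1-\gamma_\tau~.
\]
The function $K$ is convex, nonnegative, $1$-Lipschitz, and zero at the origin.
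\end{lemma}
\begin{proof}
Let $z_0=2\zeta$, $z_1=\zeta$, and $z_{t+1}=(1-\gamma_t/2)z_t$ for $t\ge1$. The function $\varphi(z)=\frac{z^2}{2(1+z)}$ is increasing for $z>0$, so we can choose $\varphi(z_\tau)<\epsilon<\varphi(z_{\tau-1})$. Note that $\epsilon\le2\zeta^2\le\zeta\le1/2$. At $(1+z_t,0)$, only the first piece is active if $t<\tau$, and only the second if $t=\tau$. Hence $(a_t,b_t)=(1+z_t,0)$ for $t\le\tau$, and $(a_{\tau+1},b_{\tau+1})=(1+z_\tau)(1-\gamma_\tau/2,\ \gamma_\tau/2)$. The three inequalities follow from $0<z_\tau\le\gamma_\tau/2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:schedules}]
It is enough to consider $d=3$. Let $\tau$ attain the maximum in $\rho_T$, and set $\omega=1/(2\sqrt{\Gamma_\tau})$. If $\tau\ge1$, take $K$ from Lemma~\ref{lemma:delay} with $\zeta=\omega\gamma_\tau/8$, and start at $(1+\zeta,0,0)$. If $\tau=0$, take $K=0$ and start at $(0,1/2,0)$. Define
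\[
h(a,b,w)=\max\{K(a,b),\ \omega b+w,\ \omega b-w\}~.
\]
This function is nonnegative and vanishes at the origin. Up to time $\tau$, only $K$ is active. So, in both cases, $a_{\tau+1}\le1$, $w_{\tau+1}=0$, and $\bar b:=b_{\tau+1}\ge\gamma_\tau/2$.

We claim that for $\tau<t\le T+1$
\[
a_t=a_{\tau+1},\qquad |w_t|\le\omega\bar b,\qquad \bar b\ge b_t\ge\bar b\left(1-2\omega^2\sum_{i=\tau+1}^{t-1}\gamma_i\right)\ge\frac{\bar b}2~.
\]
The claim holds at $t=\tau+1$. If it holds at $t\le T$, then $K(a_t,b_t)\le\omega\gamma_\tau/8<\omega b_t$. So, $h$ equals $\omega b_t+|w_t|$ and the subgradient is $(0,\omega,\pm1)$. The stepsize satisfies $\eta_t\le\gamma_t(\omega b_t+|w_t|)$. Hence $|w_{t+1}|=\big||w_t|-\eta_t\big|\le\max\{|w_t|,\omega b_t\}$ and $0\le b_t-b_{t+1}=\omega\eta_t\le2\omega^2\gamma_t\bar b$. This proves the claim.

It follows that $h(\bx_{T+1})\ge\omega\bar b/2\ge\rho_T/8$. Both $\|\bx_1\|$ and the Lipschitz constant of $h$ are at most $\sqrt2$. So, $\tilde h(\bx)=\frac D2h(\sqrt2\,\bx/D)$ is $1$-Lipschitz, and the corresponding run starts within distance $D$ of the origin and ends with value at least $D\rho_T/16$.

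Finally, apply this construction to the schedule $\gamma_t/(1+\nu)$, $t\ge1$, for which the value of $\rho_T$ is at least half of the original one. Set $f=L(\tilde h/2)^{1+\nu}$. By the chain rule, $f$ is convex and $(L,\nu)$-self-bounded, and update \eqref{eq:polyak} on $f$ with damping $\gamma_t$ is update \eqref{eq:polyak} on $\tilde h$ with damping $\gamma_t/(1+\nu)$. Hence $\Delta_{T+1}\ge L(D\rho_T/64)^{1+\nu}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stochastic}]
If $\sum_{t=1}^T\gamma_t<1/2$, take $f_1=f_2=\max\{b,0\}$ and start at $(a,b)=(0,1)$. Then $F(\bx_{T+1})=\prod_t(1-\gamma_t)\ge1/2$.

Otherwise, choose $\tau\ge1$ such that $\sum_{t=\tau+1}^T\gamma_t<1/2\le\sum_{t=\tau}^T\gamma_t$. Take $K$ and the starting point from Lemma~\ref{lemma:delay} with $\zeta=\gamma_\tau/2$, and let $f_1=K$ and $f_2=\max\{K,b\}$. The two losses agree near each of the first $\tau$ iterates, so the conclusion of the lemma holds whatever the samples are.

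From then on, $0\le b\le a\le1$ is preserved, and each step is of one of two types. A step on the piece $\epsilon(a-b)$ moves the amount $\gamma_t(a_t-b_t)/2$ from $a$ to $b$, and so multiplies $a-b$ by $1-\gamma_t$. This includes the null step when the sampled loss is zero. A step on the piece $b$ multiplies $b$ by $1-\gamma_t$ and does not decrease $a-b$. The step is of the first type whenever $\xi_t=1$.

Since $\prod_{t=\tau+1}^T(1-\gamma_t)\ge1/2$, we have $a_t-b_t\ge(1-\gamma_\tau)/2$ for all $t>\tau$. For the same reason, at least half of every increment of $b$ survives until time $T+1$. Hence,
\[
b_{T+1}\ge\frac{\gamma_\tau}{4}+\frac{1-\gamma_\tau}{8}\sum_{t=\tau+1}^T\gamma_t\mathbf{1}\{\xi_t=1\}~.
\]
Taking expectations, $\E[b_{T+1}]\ge\frac{\gamma_\tau}{4}+\frac{1-\gamma_\tau}{16}\left(\frac12-\gamma_\tau\right)\ge\frac1{32}$. The result follows from $F\ge b/2$ and $\min F=0$.
\end{proof}

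\section{Proof of Theorem~\ref{thm:slow}}
\label{app:slow}

We build finite trajectories backwards in time and then take a limit.

\noindent\textbf{The function.} For $k\ge0$, let $\ell_k=8^{-k}$. Choose a decreasing sequence $0<m_k\le\ell_k/128$ so small that $T_k:=\ell_k/(16m_k)\ge k$ and $\varepsilon_t\le\ell_k^2/128$ for all $t\ge T_k$. Let $\psi$ be the even function with $\psi(0)=0$ whose derivative is continuous, equals $m_0$ on $[1,\infty)$, equals $m_k$ on $[\ell_k,4\ell_k]$, and is affine on each gap $[\ell_k/2,\ell_k]$. Then $\psi$ is convex and $\frac1{64}$-smooth, so $(\psi')^2\le\psi/32$. Define
\[
f(v,y)=\tfrac12v^2+\psi(y)~.
\]
This function is convex and $1$-smooth, and the origin is its unique minimizer.

\noindent\textbf{Preimages.} Let $y^+>0$. Suppose that $y$ and a positive $\eta\ne1$ satisfy
\begin{equation}
\label{eq:preimage}
y-\eta\psi'(y)=y^+,\qquad (2\eta-1)(v^+)^2=2(\eta-1)^2\left(\psi(y)-\eta\psi'(y)^2\right),
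\end{equation}
and set $v=v^+/(1-\eta)$. The second equation says that $\eta\|\nabla f(v,y)\|^2=f(v,y)$. So, the Polyak step maps $(v,y)$ to $(v^+,y^+)$. If $\eta>1$ and $v^+\ne0$, then $(2\eta-1)v^2\le2\psi(y)$ shows that $(v,y)$ belongs to
\[
\mathcal{V}=\{(v,y):y>0,\ 0<v^2\le2\psi(y)\}~.
\]

\noindent\textbf{Slow steps.} Let $(v^+,y^+)\in\mathcal{V}$. For $\eta\in[1,8]$, the map $y\mapsto y-\eta\psi'(y)$ has slope at least $7/8$. So, the first equation in \eqref{eq:preimage} has a unique solution $y>y^+$, which is continuous in $\eta$. In the second equation, the left side is larger at $\eta=1$. At $\eta=8$, the left side is at most $30\psi(y^+)$ and the right side is at least $98\cdot\frac34\psi(y^+)$. Hence, there is a solution with $\eta\in(1,8)$, and it gives a preimage in $\mathcal{V}$. We call this a \emph{slow step}. It satisfies $y\ge y^++\psi'(y^+)$. Since $\psi'\le m_k$ on $[0,4\ell_k]$, it also satisfies
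\begin{equation}
\label{eq:slow}
y\le y^++8m_k \qquad\text{whenever } y^++8m_k\le4\ell_k~.
\end{equation}

\noindent\textbf{A spike at scale $k$.} Write $\ell=\ell_k$ and $m=m_k$. Consider a point of $\mathcal{V}$ whose second coordinate lies in $[2\ell,2\ell+8m]$. As long as $y^+$ and $y=y^++\eta m$ are in $[2\ell,4\ell]$, we have $\psi(y)-\eta m^2=\psi(y^+)$, and
\[
e:=\sqrt{2\psi(y^+)}\in\left[\sqrt{2m\ell},\ \ell/4\right]~.
\]
With $u=|v^+|/e$, the second equation in \eqref{eq:preimage} then has the roots $\eta_\pm=1+u^2\pm u\sqrt{u^2+1}$.

The root $\eta_-$ lies in $(1/2,1)$ and gives $|v|=e(u+\sqrt{u^2+1})$, so $|v^+|+e\le|v|\le2|v^+|+e$. Use it repeatedly, possibly zero times, until $|v|\ge\ell/8$. This takes at most $1+\ell/(8\sqrt{2m\ell})$ steps, so $y$ increases by at most $\ell/64$. We reach a point with
\[
\ell/8\le|v|\le\ell/2,\qquad 2\ell\le y\le3\ell,\qquad f(v,y)\ge\ell^2/128,
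\]
which we call the \emph{spike at scale $k$}. From it, use $\eta_+$ once. Since $1<\eta_+\le2+2u^2\le2+\ell/(4m)$, we obtain a preimage in $\mathcal{V}$ with $y\le\frac72\ell$.

\noindent\textbf{Finite trajectories.} Fix $n\ge1$ and begin at a point of $\mathcal{V}$ with $y=2\ell_n$. For $k=n,\dots,1$, go backwards through a spike at scale $k$, and then take slow steps until $y\ge2\ell_{k-1}$. This happens after finitely many steps. By \eqref{eq:slow}, at that moment $y\le2\ell_{k-1}+8m_{k-1}$, so the construction can continue.

Read forwards, this is a trajectory of the Polyak stepsize. It starts at a point $\bx_1^{(n)}\in\mathcal{V}$ with $2\le y\le3$, and for each $1\le k\le n$ it visits a spike at scale $k$, at some time $t_{k,n}$. By \eqref{eq:slow}, going backwards from $y\le\frac72\ell_k$ to $y>4\ell_k$ takes at least $T_k$ slow steps. On the other hand, each step that precedes this spike has $\eta>1/2$, and so decreases $y$ by at least $m_k/2$. Therefore,
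\[
T_k\le t_{k,n}\le1+6/m_k~.
\]

\noindent\textbf{The limit.} The points $\bx_1^{(n)}$ are bounded, so a subsequence converges to some $\bx_1$. The Polyak update is continuous away from the origin because $f$ is continuously differentiable, and at the origin because it does not increase the norm. For each $k$, some time $t_k\in[T_k,1+6/m_k]$ equals $t_{k,n}$ for infinitely many $n$ in the subsequence. By continuity, the trajectory from $\bx_1$ satisfies $\Delta_{t_k}\ge\ell_k^2/128\ge\varepsilon_{t_k}$. Since $t_k\ge k$, there are infinitely many such times. \qed

\end{document}
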